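# On a short proof of the convergence of inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Idema, Lahaye, and Vuik states that, near a solution at which the Jacobian is continuous and non-singular, an inexact Newton step with forcing term $\eta_i$ reduces the Jacobian-weighted error by a factor smaller than $(1+\alpha)\eta_i<1$. This paper gives a short proof, based on one additive identity and the triangle inequality. It needs no perturbation lemma and no estimate of the inverse Jacobian at the iterates. The original proof tacitly requires the forcing terms to have a positive lower bound and the current iterate to differ from the solution. Both conditions are made explicit here, and both are shown to be necessary.

## 1 Introduction

When a non-linear system $F(x)=0$ is large, the linear systems in Newton's method are often solved only up to a relative tolerance $\eta_i$, called the forcing term. It is then useful to know how much of the accuracy gained by the linear solver is passed on to the non-linear iterate.

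The main theorem of Idema, Lahaye, and Vuik [7, Thm. 3.1] says that, locally, almost all of it is. Let $J$ be the Jacobian of $F$, continuous and non-singular at a solution $x^*$, and let $\alpha>0$ satisfy $(1+\alpha)\eta_i<1$. The theorem asserts that iterates starting close enough to $x^*$ converge to it, with

$$\|J(x^*)(x_{i+1}-x^*)\|<(1+\alpha)\,\eta_i\,\|J(x^*)(x_i-x^*)\|. \tag{1}$$

Two conditions are implicit in this assertion. The strict inequality requires $x_i\neq x^*$. Further, the proof uses one positive constant that lies below a fixed multiple of every $\eta_i$ [7, eq. (19)], which requires $\inf_i\eta_i>0$.

This paper gives a simpler proof under the same conditions. The usual argument solves the Newton equation for the new error, and then has to control $J(x_i)^{-1}$. Here the new error is left on both sides of the equation, and every term is compared with the larger of the old and the new error.

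Section 2 recalls the method and earlier work, and shows by example what happens when the forcing terms are too small. Section 3 contains the proof. It also shows that the assertion fails for every sequence of forcing terms with infimum zero, so that no valid case is left out. Section 4 concludes.

## 2 Inexact Newton Method

Let $F$ map an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$, and let $\|\cdot\|$ be any norm. Given $x_0$, the inexact Newton method sets $x_{i+1}=x_i+s_i$, where the step $s_i$ is any vector whose linear residual $r_i=F(x_i)+J(x_i)s_i$ satisfies

$$\|r_i\|\le\eta_i\|F(x_i)\|. \tag{2}$$

Local linear convergence was proved by Dembo, Eisenstat, and Steihaug [2, Thm. 2.3]. The idea of measuring the error in the norm $\|J(x^*)\,\cdot\,\|$ is theirs, and the proof in [7] follows their argument with explicit constants. Kelley [8, Ch. 6] gives a textbook treatment in this norm for Lipschitz continuous Jacobians. Ferreira and Gonçalves [6] obtain convergence radii under a majorant condition. Each of these proofs estimates the inverse Jacobian at the iterates.

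The devices used below also have precedents. Splitting the Newton equation around $J(x^*)$ is familiar from Dennis and Moré [3]. Absorbing a small multiple of the unknown error is the standard perturbation argument for strong metric subregularity, see Cibulka, Dontchev, and Kruger [1, Thm. 2.1]. Regularity arguments of this kind are applied to inexact Newton methods for generalized equations in [1, Sec. 6] and [4]. The contribution here is to combine these devices into a direct proof of (1). No result from these works is assumed.

### 2.1 Oversolving

Even an exact Newton step leaves an error, so beyond some point a smaller forcing term brings no benefit. This effect is called oversolving [5, 7], and it limits the range of (1).

Take $F(x)=x+x^2$, $x^*=0$, and $0<x_0\le1$. Exact Newton steps satisfy (2) for all forcing terms, and give a positive decreasing sequence with

$$x_{i+1}=\frac{x_i^2}{1+2x_i}\ge\frac{x_i^2}{3},\qquad\text{hence}\qquad \frac{x_{i+1}}{x_i}\ge\frac{x_i}{3}\ge\left(\frac{x_0}{3}\right)^{2^i}.$$

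For $\alpha=1$ and $\eta_i=4^{-3^i}$, inequality (1) therefore fails for all large $i$, however small $x_0$ is. For this reason the theorem below contains a threshold $\tau$ for the forcing terms, which may be chosen arbitrarily small.

## 3 Convergence Theory

The assumptions on $F$ are those of [7]:

- $F(x^*)=0$,
- $J$ is defined near $x^*$ and is continuous at $x^*$, so that $F$ is differentiable at $x^*$,
- $A=J(x^*)$ is non-singular.

Write $e_i=x_i-x^*$ and $\|v\|_*=\|Av\|$. This is a norm, equivalent to $\|\cdot\|$.

**Theorem 3.1.** *Let $\alpha,\tau>0$ with $(1+\alpha)\tau<1$. There is an $\varepsilon>0$ with the following property. If $\|x_0-x^*\|<\varepsilon$ and $0<(1+\alpha)\eta_i<1$ for all $i$, then the inexact Newton method is well defined, its iterates converge to $x^*$, and (1) holds for every $i$ with $\eta_i\ge\tau$ and $x_i\ne x^*$.*

*Proof.* Replacing $\eta_i$ by $\max(\eta_i,\tau)$ preserves (2), so we may assume that all $\eta_i\ge\tau$. With $\gamma=\alpha\tau/5$ we then have

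$$\eta_i+4\gamma\le(1+\alpha)\eta_i-\gamma<1-\gamma. \tag{3}$$

As $F$ is differentiable and $J$ is continuous at $x^*$, there is a ball $B=\{x:\|x-x^*\|_*<\rho\}$ on which

$$\|F(x)-A(x-x^*)\|\le\gamma\|x-x^*\|_*,\qquad \|(J(x)-A)v\|\le\gamma\|v\|_*\quad\text{for all }v. \tag{4}$$

Let $x_i\in B$. A step exists, since by (4) $J(x_i)v=0$ implies $\|v\|_*\le\gamma\|v\|_*$, and so $v=0$. For any step, the definition of $r_i$ rearranges to

$$Ae_{i+1}=r_i-\big[F(x_i)-Ae_i\big]-\big[J(x_i)-A\big](e_{i+1}-e_i). \tag{5}$$

Put $m=\max(\|e_i\|_*,\|e_{i+1}\|_*)$. By (2) and (4), $\|r_i\|\le\eta_i(1+\gamma)m$, and the other two terms have norms at most $\gamma m$ and $2\gamma m$. Hence

$$\|e_{i+1}\|_*\le(\eta_i+4\gamma)\,m. \tag{6}$$

This factor is less than one, which forces $m=\|e_i\|_*$. Now (3) and (6) give (1) if $e_i\ne0$, and in all cases $\|e_{i+1}\|_*\le(1-\gamma)\|e_i\|_*$. Iterates that start in $B$ therefore stay in $B$ and converge to $x^*$. Choose $\varepsilon$ such that $B$ contains every $x$ with $\|x-x^*\|<\varepsilon$. $\square$

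The choice $\tau=\inf_i\eta_i$ gives [7, Thm. 3.1] whenever this infimum is positive. The products $(1+\alpha)\eta_i$ may come arbitrarily close to one. If that theorem is instead read one step at a time, with $\varepsilon$ depending on the forcing term of the step considered, it follows for arbitrary forcing terms by taking $\tau=\eta_i$.

The residual estimate of [7, Thm. 3.3] follows from the same inequalities.

**Corollary 3.1.** *In the setting of Theorem 3.1, with $\varepsilon$ as in its proof, every $i$ with $\eta_i\ge\tau$ and $x_i\ne x^*$ satisfies*

$$\|F(x_{i+1})\|<(1+2\alpha)\,\eta_i\,\|F(x_i)\|.$$

*Proof.* By (4), $(1-\gamma)\|e_j\|_*\le\|F(x_j)\|\le(1+\gamma)\|e_j\|_*$ for all $j$. With (6) and (3) this gives

$$\frac{\|F(x_{i+1})\|}{\|F(x_i)\|}\le\left(1+\frac{2\gamma}{1-\gamma}\right)(\eta_i+4\gamma)<\eta_i+6\gamma<(1+2\alpha)\eta_i.\qquad\square$$

### 3.1 Comparison with the Earlier Proof

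Three parts of the argument of [2], as carried out in [7], are no longer needed.

1. **The inverse Jacobian.** That argument uses the continuity of $x\mapsto J(x)^{-1}$, quoted from the literature [7, eq. (21)]. The only analytic input above is (4), which restates the definitions of differentiability and continuity.
2. **The product of error factors.** Solving for $e_{i+1}$ yields a product of two perturbed expressions, whose bound is expanded and estimated term by term [7, eqs. (23)–(28)]. Identity (5) is a sum, and the bookkeeping reduces to the linear inequality (3).
3. **The nested neighborhoods.** The proof in [7] uses the constant $\mu=\max(\|A\|,\|A^{-1}\|)$, two radii, and an induction that returns to $x_0$ at each step [7, eqs. (29)–(30)]. Above, one ball is mapped into itself.

The error estimate does not even use that $J(x_i)$ is invertible. It holds unchanged for Fréchet differentiable maps between normed spaces, provided that $J$ is continuous at $x^*$, that $\|Av\|\ge c\|v\|$ for some $c>0$, and that steps satisfying (2) exist. This includes overdetermined systems.

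The simplification costs nothing in the size of the neighborhood. Let $\tau=\inf_i\eta_i>0$, and let $\varepsilon$ be any radius produced by the proof in [7]. Since $\|v\|\le\mu\|v\|_*$, conditions (19), (20), and (22) of that paper imply (4) with $\rho=\mu\varepsilon$. Since $\|v\|_*\le\mu\|v\|$, the same $\varepsilon$ is admissible above.

### 3.2 When the Forcing Terms Have No Positive Lower Bound

The example of Section 2.1 uses forcing terms that decrease very quickly. The next result, which plays no part in the proof of Theorem 3.1, shows that their speed does not matter.

**Theorem 3.2.** *Let $\alpha>0$, let $0<(1+\alpha)\eta_i<1$ for all $i$, and suppose that $\inf_i\eta_i=0$. There is a continuously differentiable $F:\mathbb{R}\to\mathbb{R}$, with $F(0)=0$ and $F'(0)=1$, that has inexact Newton iterations starting arbitrarily close to $x^*=0$ and violating (1) at an iterate $x_i\ne0$.*

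*Proof.* Choose indices $i_k$ with $\eta_{i_k}\to0$, and put $q_k=\sqrt{(1+\alpha)\eta_{i_k}}$. Then $(1+\alpha)\eta_{i_k}<q_k<1$ and $q_k\to0$. Define

$$a_1=1,\qquad z_k=\eta_0\cdots\eta_{i_k-1}\,a_k,\qquad a_{k+1}=z_k/2,$$

where an empty product equals one. The points $\eta_0\cdots\eta_{i-1}a_k$ with $k\geq1$ and $0\le i\le i_k$, ordered first by $k$ and then by $i$, decrease strictly to zero. Hence there are disjoint intervals $[z_k-w_k,z_k+w_k]\subset(0,\infty)$, with $w_k>0$, each containing none of these points except its center. Set $F(x)=x$ outside these intervals, and inside them set

$$F(x)=x+\frac{q_k}{1-q_k}\,w_k\,\varphi\!\left(\frac{x-z_k}{w_k}\right),\qquad\varphi(t)=t(1-t^2)^2.$$

Both $\varphi$ and $\varphi'$ vanish at $\pm1$, so $F$ is continuously differentiable away from zero. Because $q_k\to0$, we have $F(x)\to0$ and $F'(x)\to1$ as $x\to0$. Thus $F$ is continuously differentiable everywhere, with $F'(0)=1$.

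Start at $x_0=a_k$. Outside the intervals, the choice $x_{i+1}=\eta_ix_i$ satisfies (2) with equality, and $i_k$ such steps lead to $z_k$. There $F(z_k)=z_k$ and $F'(z_k)=1/(1-q_k)$, so an exact Newton step gives

$$x_{i_k+1}=q_kz_k>(1+\alpha)\,\eta_{i_k}\,x_{i_k}>0.$$

This violates (1), and $a_k\to0$. $\square$

Fix $\alpha$ and the forcing terms. By Theorems 3.1 and 3.2, every $F$ satisfying the assumptions has one radius $\varepsilon$ that guarantees (1) at all iterates $x_i\ne x^*$ if and only if $\inf_i\eta_i>0$.

## 4 Conclusions

The convergence theorem of Idema, Lahaye, and Vuik follows from a rearrangement of the linear residual, once each term is bounded by the larger of two consecutive errors. The assumptions on $F$ and the convergence factor are unchanged, and the neighborhood is at least as large as in the original proof.

The strict estimate holds until the solution is reached, provided that the forcing terms have a positive lower bound. Without such a bound the iterates still converge, and the estimate still holds at the steps whose forcing term reaches a threshold fixed in advance, but it can fail at the others.
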